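\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cR}{\mathcal R}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\Fin}{\mathsf{Fin}}

\title{Dynamic Graph Streaming Algorithms Might as Well Be\\ Linear Sketches, Even for Simple Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reductions from turnstile algorithms to linear sketches, from Li, Nguyen, and Woodruff (STOC 2014) to Jiang, Liu, and Yu (2026), feed a graph algorithm many parallel edges. The usual model of dynamic graph streams forbids parallel edges. Moreover, Kallaugher and Price (STOC 2020) proved that the equivalence is false for streams confined to $\{0,1\}^d$. Whether simplicity lets \emph{graph} algorithms escape the limits of sketching was left open.

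We show that invariance under relabeling restores the equivalence, up to polynomial padding. If a property or parameter of $n$-vertex graphs has an $S$-bit algorithm on simple dynamic streams, then it has a linear sketch of $O(S+\log n)$ bits on all graphs with at most $n^c$ edges, where $c>0$ is an absolute constant. In particular, a graph problem that ignores isolated vertices is solvable in polylogarithmic space on simple dynamic streams \emph{if and only if} it has a linear sketch of polylogarithmic size. The result extends to search problems, hypergraphs, and point sets. The proof turns an algorithm for simple graphs into one for arbitrary signed multigraphs, by disguising every update as a change in a collection of random edges.

A second reduction, to simultaneous protocols, needs no padding for sparse inputs. It gives the bound $\Omega(n/T^{1/\tau(H)})$ for counting any connected subgraph $H$ with at least two edges in bounded-degree graphs, which is optimal up to logarithmic factors, and the $O(\log^3n)$ versus $\Omega(\sqrt n)$ dichotomy for Max-CSPs. Both now hold for streams that never contain a repeated element.
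\end{abstract}

\tableofcontents
\newpage

\section{Introduction}

A dynamic graph stream describes a graph on the vertex set $[n]$ by insertions and deletions of edges. In the usual version of the model the graph is \emph{simple} at all times: an edge is inserted only when absent and deleted only when present. Since the work of Ahn, Guha, and McGregor~\cite{AGM12}, nearly all algorithms in this model have been linear sketches. They store the image of the edge-indicator vector under a random homomorphism, and they make no use of the promise that the intermediate graphs are simple.

The accepted explanation is that turnstile algorithms might as well be linear sketches. This was proved for extremely long streams in~\cite{LNW14,AHLW16}, and for streams of polynomial length by Jiang, Liu, and Yu~\cite{JLY26}. These reductions pass through frequency vectors with large entries, so they apply only to algorithms that are correct on \emph{multigraph} streams. The resulting lower bounds for graphs carry the same restriction, as pointed out in~\cite[Section~1.1]{KKP18} and~\cite{DK20}.

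The restriction cannot simply be dropped. When all intermediate vectors lie in $\{0,1\}^d$, each update reveals the current value of its coordinate. Kallaugher and Price~\cite[Theorem~8]{KP20} used this to solve in $O(\log d)$ space a problem whose linear sketches need $\widetilde\Omega(d^{1/3})$ bits. They observed that graph streams are where an equivalence is most needed, and suggested that graph problems may have better, nonlinear algorithms that have not yet been found.

So the question is unresolved in one of the main settings where sketches are used. Must an algorithm for simple dynamic graph streams be, in effect, a linear sketch?

\subsection{Our results}

We show that it must, up to polynomial padding of the vertex set. The only assumption on the problem is that it does not depend on the names of the vertices. We first state the result for properties and approximate parameters with constant error. Promise and search problems are treated in Section~\ref{sec:sketch}.

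\begin{theorem}[Informal reduction for graphs, see Theorem~\ref{thm:graph}]\label{thm:intro-graph}
There is an absolute constant $c>0$ with the following property. Suppose that an isomorphism-invariant problem on $n$-vertex graphs has a one-pass algorithm with $S$ bits of space on simple dynamic streams of polynomial length. Then a linear sketch of $O(S+\log n)$ bits solves it on every $n$-vertex graph with at most $n^c$ edges.
\end{theorem}

Write $\mathsf{Simple}(n)$ for the space complexity of a problem on simple dynamic streams, and $\mathsf{Lin}(n)$ for the size of its smallest linear sketch. If the problem ignores isolated vertices, then over all inputs, sparse or dense,
\[
\mathsf{Simple}(n)\;\le\;\mathsf{Lin}(n)\;\le\;O\bigl(\mathsf{Simple}(n^{C})+\log n\bigr)
\]
for an absolute constant $C$. The two models therefore solve the same such problems in polylogarithmic space, and the same ones in space $n^{o(1)}$.

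The reduction asks little of the algorithm. It uses only streams that insert the final graph together with some \emph{isolated} edges and then delete those edges. No edge is updated more than twice, and a degree bound on the final graph holds throughout the stream.

Graphs enter the proof only because a random relabeling sends each edge to an unpredictable place. The general statement is as follows.

\begin{theorem}[Informal reduction for sets, see Theorem~\ref{thm:sets}]\label{thm:intro-sets}
Suppose that a problem on $\{0,1\}^d$ can be randomly embedded in a problem on $\{0,1\}^U$, so that each coordinate lands in any given place with probability at most $d^{-C}$. If the larger problem has an $S$-bit algorithm on streams confined to $\{0,1\}^U$, then the smaller one has a linear sketch of $O(S+\log d)$ bits.
\end{theorem}

This covers hypergraphs, constraint systems, and translation-invariant problems on point sets. The separation of~\cite{KP20} shows that a polynomially small probability is necessary (Remark~\ref{rem:necessary}).

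Padding weakens lower bounds that are polynomial in $n$. Most sketching lower bounds for graphs are proved in the simultaneous-message (SMP) model, and for that model we avoid padding when the inputs are sparse.

\begin{theorem}[Informal simultaneous reduction, see Theorem~\ref{thm:smp}]\label{thm:intro-smp}
Let a constant number of players own disjoint parts of a universe. Suppose that their input sets are drawn from a distribution under which each element appears with probability at most $p$. Then an $S$-bit algorithm for streams without repeated elements gives an SMP protocol with messages of $S+O(1)$ bits. The protocol solves the problem on the union of the inputs, after each element is dropped with probability $O(Sp)$.
\end{theorem}

\paragraph{What is not proved.}
Theorem~\ref{thm:intro-graph} is informative only when $S$ is below a small power of $n$, and we have not optimized $c$. It says nothing about the semi-streaming regime $S\ge n$. Whether an equivalence without padding holds for all graph properties remains open. As in~\cite{LNW14,JLY26}, the sketch is not claimed to be efficiently computable.

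\subsection{New lower bounds for simple dynamic streams}

Theorem~\ref{thm:intro-graph} transfers any sketching lower bound for a problem that ignores isolated vertices, however that bound was proved. For two of the problems considered in~\cite{JLY26}, Theorem~\ref{thm:intro-smp} gives a transfer with no asymptotic loss.

\paragraph{Subgraph counting.}
Let $\tau(H)$ be the fractional vertex cover number of $H$.

\begin{theorem}[see Theorem~\ref{thm:subgraph}]
Fix a connected graph $H$ with at least two edges. On simple dynamic streams whose final graph has bounded degree, distinguishing no copy of $H$ from at least $T$ copies requires $\Omega(n/T^{1/\tau(H)})$ bits, for all $1\le T\le c_Hn$.
\end{theorem}

The sketch of~\cite{KKP18} matches this up to logarithmic factors. For example, detecting $\Omega(n)$ triangles in a graph of maximum degree two takes $\widetilde\Theta(n^{1/3})$ bits on simple dynamic streams. We also determine how many edges may be present at one time before the $O(\log n)$-space algorithm of~\cite{KP20} for this problem loses its advantage.

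\paragraph{Constraint satisfaction.}
The sketching dichotomy of~\cite{CGSV24} was extended in~\cite{JLY26} to streams in which a constraint may have polynomial multiplicity. It holds with no repetitions at all.

\begin{theorem}[see Theorem~\ref{thm:csp}]
For every family $\mathcal F$ of predicates of arity at least two and all $\beta<\gamma$, either $(\gamma,\beta)$-$\mathsf{Max\text{-}CSP}(\mathcal F)$ has a linear sketch of $O(\log^3n)$ bits, or every problem with a gap narrowed on both sides requires $\Omega(\sqrt n)$ bits on streams that insert each constraint at most once.
\end{theorem}

\subsection{Related work}

\paragraph{Equivalences.}
Our starting point is~\cite{JLY26}, whose exact reduction we use as a black box in the last step of Theorems~\ref{thm:intro-graph} and~\ref{thm:intro-sets}. Our contribution is the preceding step, which removes the restriction to $\{0,1\}$ at an additive logarithmic cost in space. Hosseini, Lovett, and Yaroslavtsev~\cite{HLY19} proved an equivalence for updates modulo two. Their vectors are also Boolean, but their algorithm is not told whether an update inserts or deletes. Ai, Hu, Li, and Woodruff~\cite{AHLW16} allow a bound on intermediate entries, but the bound must be exponentially large. Kallaugher and Price~\cite{KP20} give an explicit reduction for deterministic algorithms. Feldman et al.~\cite{FMSSS10} convert deterministic streaming algorithms for total symmetric functions into mergeable ones.

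\paragraph{Separations.}
Besides their separation for $\{0,1\}^d$, Kallaugher and Price give two nonlinear algorithms for triangle counting~\cite[Theorems~10 and~11]{KP20}. These results are consistent with ours. The first problem assigns fixed roles to fixed coordinates. The space of the triangle algorithms grows with the number of edges in the intermediate graphs or with the stream length, and our streams make both polynomially large.

\paragraph{Lower bounds for simple graphs.}
Dark and Konrad~\cite{DK20} proved optimal lower bounds for matching and vertex cover on simple graphs. They use random relabeling and a game in which one party inserts edges and the other deletes some of them. Our streams have the same shape, and our theorems show that such streams suffice for arbitrary invariant problems. For Max-CSPs, many gaps are known to be hard even without deletions; see~\cite{CGSV24,STV26}. To our knowledge, those results do not cover every gap that is hard for sketches.

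\paragraph{Techniques.}
Fact~\ref{fact:encoding} is the standard average encoding argument (see~\cite{KNTZ07}), and Fact~\ref{fact:hybrid} is the hybrid argument familiar from~\cite{KKS15}. Lemma~\ref{lem:order} selects a stage by telescoping mutual information, as in correlation rounding~\cite{RT12}. Section~\ref{sec:smp} conditions on a path of states, as in~\cite{HLY19,JLY26}, and communicates by rejection sampling (compare~\cite{HJMR10}).

\section{Technical overview}

Let $A$ be an $S$-bit algorithm for simple streams on a large vertex set. We want an algorithm $B$ for arbitrary turnstile streams of length $L$ on a small vertex set, under the promise that only the final graph is simple. Once we have $B$, the theorem of~\cite{JLY26} supplies the sketch.

\paragraph{Hiding updates in noise.}
Embed the small vertex set at random, so that each of its edges becomes a uniformly random edge $a$. Place $a$ at a random position in a list $u$ of $r-1\gg S$ random edges, and call the result $u[a]$. The state of $A$ after reading $u[a]$ is almost independent of $a$. We can therefore insert $a$ several times without $A$ noticing.

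This is not yet a reduction. The noise must be deleted before the query, and then nothing hides the repetitions. We have no guarantee on the behavior of $A$ from that point on. We need to reach, before any deletion, a state that a legal stream with the same noise could have produced.

\paragraph{Warm-up: an algorithm that is already linear.}
Suppose that $A$ adds up values $h(a)$ in a group of order $2^S$. For a random list $u$, we can find another random-looking list $w$ with $h(w)=h(u)+h(a)$. To simulate an insertion of $a$, we feed $w$ to $A$ and put $u$ on a \emph{record} of edges to be deleted at the end. To simulate a deletion, we take a new pair $(u',w')$, feed $u'$, and record $w'$. After the record is deleted, the state is the sketch of the final graph. The edge $a$ itself is never fed to $A$. The record is public randomness, so it costs no space.

\paragraph{General algorithms.}
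In general there is no group. We fix a state $q_0$ and pair $u$ with $w$ so that $u[a]$ and $w$ lead from $q_0$ to the same state. This makes the two lists interchangeable only at $q_0$, whereas we must use them throughout the stream.

The main observation is that a small-space algorithm forgets order. Let $q_0$ be the state after a random amount of noise, and continue with a long random list. Given the multiset of that list, the final state is almost independent of which elements came first. Let $F(z)$ denote the law of the final state when the list $z$ is read in random order. Any short typical sublist may be moved to the front without changing $F$ much, so
\[
F(wz)\approx F(u[a]\,z).
\]
Since $F$ is symmetric, the edge $a$ can pass from one list to another:
\[
F(w\,u'z)\approx F(u[a]\,u'z)=F(u\,u'[a]\,z)\approx F(u\,w'z).
\]
The left side contains what we fed for an insertion and a deletion of $a$. The right side contains what we recorded for them. Thus the two updates cancel into ordinary noise. The uncancelled insertions are the edges of the final graph, each occurring once, and we compare the result with a legal stream.

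\paragraph{Simultaneous protocols.}
Here hiding is enough. Each player inserts its input together with $O(S)$ independent decoy inputs. The states between players are then nearly independent of the true inputs, so they can be sampled publicly \emph{in advance}. Each player looks for decoys that, together with its true input, produce the prescribed transition. It names these decoys with $S+O(1)$ bits, and the referee deletes them.

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes the models. Section~\ref{sec:exchange} proves that paired lists are interchangeable, and Section~\ref{sec:sketch} derives the simulation and the sketches. Section~\ref{sec:smp} gives the simultaneous reduction. Section~\ref{sec:apps} states the lower bounds, which are proved in Appendix~\ref{app:apps}.

\section{Preliminaries and notations}\label{sec:prelim}

Logarithms and information are in base two. For laws $\mu,\nu$, we write $\|\mu-\nu\|$ for their total variation distance. For \emph{random} laws, $\mu\approx_\theta\nu$ means $\E\|\mu-\nu\|\le\theta$. All universes are finite and ordered, and we identify a set with its indicator vector.

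\subsection{Streams, algorithms, and sketches}

\begin{definition}[Streams]
A \emph{turnstile stream} on $U$ is a sequence of updates, each adding $1$ or $-1$ to one coordinate of a vector in $\Z^U$ that starts at zero. For disjoint sets $y,N\subseteq U$, a \emph{batch stream} with \emph{result} $y$ and \emph{noise} $N$ inserts each element of $y\cup N$ once, in some order, and then deletes the elements of $N$ in increasing order.
\end{definition}

A batch stream stays in $\{0,1\}^U$. When $U=\binom{[n]}2$, it is a simple dynamic graph stream.

\begin{definition}[Problems, algorithms, and sketches]
A \emph{problem} is a relation $\cR\subseteq\{0,1\}^U\times\mathcal O$ listing the valid outputs for each input. On an input outside a promise, all outputs are valid.

An \emph{$S$-bit algorithm}, where $S\ge1$, is a distribution over automata with at most $2^S$ states that read updates and have an output attached to each state. The random choice is called the \emph{seed}. Transitions are defined for all updates, including ones on which the algorithm has no guarantee.

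An \emph{$s$-bit linear sketch} is a distribution over pairs consisting of a homomorphism from $\Z^U$ with image of size at most $2^s$ and a decoder on that image.
\end{definition}

These are the public-coin conventions of~\cite{JLY26}. Success probabilities are over the seed, for each fixed stream or input. We use the following case of their exact reduction.

\begin{fact}[{\cite[Corollary~6.1.7]{JLY26}}]\label{fact:jly}
Let $R\ge\max\{d^8,\delta^{-3}\}$ be an integer that exceeds a sufficiently large absolute constant. Suppose that an $S$-bit algorithm solves a problem on $\{0,1\}^d$ with probability at least $1-\delta$ on every turnstile stream of length at most $R^4$ whose final vector is in $\{0,1\}^d$. Then a linear sketch of $O(S)$ bits solves it with probability at least $1-3\delta$ on every input.
\end{fact}

\subsection{Two information-theoretic facts}

By Pinsker's inequality, $\|\mu-\nu\|\le\sqrt{D_{\rm KL}(\mu\|\nu)}$.

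\begin{fact}[Average encoding]\label{fact:encoding}
If $W_1,\dots,W_r$ are independent and $Q$ takes at most $2^S$ values, then
\[
\frac1r\sum_{i=1}^r\E\bigl\|\Law(Q\mid W_i)-\Law(Q)\bigr\|\le\sqrt{S/r}.
\]
\end{fact}
\begin{proof}
Independence gives $\sum_iI(W_i;Q)\le I(W_1,\dots,W_r;Q)\le S$. Apply the inequalities of Pinsker and Jensen.
\end{proof}

\begin{fact}[Hybrid argument]\label{fact:hybrid}
Consider two Markov chains with the same starting state and with transition kernels $K_1,\dots,K_k$ and $K_1',\dots,K_k'$. Let $q_0,\dots,q_k$ be the first chain. The laws of the two paths are at distance at most $\sum_i\E\|K_i(q_{i-1})-K_i'(q_{i-1})\|$.
\end{fact}
\begin{proof}
Let the $i$-th hybrid use $K_1,\dots,K_i,K'_{i+1},\dots,K'_k$. The distance between hybrids $i-1$ and $i$ is at most the $i$-th summand.
\end{proof}

\section{Exchanging blocks in a random stream}\label{sec:exchange}

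Throughout this section, $A$ is an $S$-bit algorithm on $U$, and $\pi:E\to U$ is a random map from a set $E$ of size $d$. We call elements of $U$ \emph{letters}. Let $P$ be the law of $\pi(e)$ for a uniformly random $e\in E$. For each fixed $e$,
\begin{equation}\label{eq:dom}
\Law(\pi(e))\le d\cdot P\qquad\text{pointwise}.
\end{equation}
Given integers $L\ge1$ and $r\ge2$, put
\begin{equation}\label{eq:param}
b\coloneqq Lr,\qquad t\coloneqq rb,\qquad \eta\coloneqq d\sqrt{S/r}.
\end{equation}

Once the seed is fixed, $qx$ denotes the state reached from $q$ by inserting the letters of a word $x$. We write $F_q(z)$ for the law of the state reached from $q$ by inserting a uniformly random rearrangement of $z$. It depends only on the multiset of letters in $z$.

Draw the seed, an independent uniform $j\in\{0,\dots,r-1\}$, and a \emph{prefix} with law $P^{jb}$. Let $\omega$ denote these three objects, drawn independently of $\pi$. Let $q_0$ be the state after inserting the prefix, and put
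\[
\ell\coloneqq t-jb\ge b,\qquad F\coloneqq F_{q_0}.
\]

\subsection{Order is forgotten}

For words $x,z$, the \emph{defect} $\Delta(x,z)\coloneqq\|F_{q_0x}(z)-F(xz)\|$ measures the effect of reading $x$ first instead of shuffling it into $z$.

\begin{lemma}\label{lem:order}
Fix $0\le s\le b$. Given $\omega$, let $(x,z)\sim P^s\times P^{\ell-s}$. Then $\E\,\Delta(x,z)\le\sqrt{S/r}$.
\end{lemma}
\begin{proof}
Fix the seed. Let $X\sim P^t$, and let $Q$ be the state after inserting $X$ from the initial state. Let $V_i$ consist of the word $X_1\cdots X_i$ and the multiset $\{X_{i+1},\dots,X_t\}$. Given $V_i$, the last $t-i$ letters are in uniformly random order. Hence, if we split $X$ into a prefix of length $jb$, a word $x$ of length $s$, and a remainder $z$, then
\[
\Law(Q\mid V_{jb})=F(xz),\qquad \Law(Q\mid V_{jb+s})=F_{q_0x}(z).
\]
Each $V_i$ is a function of $V_{i+1}$, so $I(Q;V_i)$ is nondecreasing in $i$. It is at most $S$. For fixed $j$, Pinsker's inequality gives
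\[
\E\,\Delta(x,z)^2\le I(Q;V_{jb+s}\mid V_{jb})\le I(Q;V_{(j+1)b})-I(Q;V_{jb}).
\]
The right-hand sides sum to at most $S$ over the $r$ values of $j$. Average over $j$ and the seed, and apply Jensen's inequality.
\end{proof}

\subsection{Disguising one letter}

\begin{definition}[Frames]
A \emph{frame} $u$ is a word of $r-1$ letters with a marked position in $[r]$. We write $u[a]$ for the word of length $r$ obtained by putting the letter $a$ in the marked position. Inside a word, $u$ stands for its $r-1$ letters. A \emph{random frame} has independent letters with law $P$ and an independent uniform position.
\end{definition}

For a state $q$ and a letter $a$, define
\[
h_q(a)\coloneqq\bigl\|\Law(q\,u[a])-\Law(qw)\bigr\|,
\]
where $u$ is a random frame and $w\sim P^r$. For $a$ in the support of $P$, the first law is the average over $i\in[r]$ of $\Law(qw\mid w_i=a)$. Convexity, Fact~\ref{fact:encoding}, and~\eqref{eq:dom} give
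\begin{equation}\label{eq:hide}
\E_\pi\,h_q(\pi(e))\le\eta\qquad\text{for every seed, every state $q$, and every $e\in E$.}
\end{equation}

\begin{definition}[Paired blocks]\label{def:pair}
For each $\omega$ and each letter $a$, fix a law $\Gamma_a$ on pairs $(u,w)$ under which $u$ is a random frame, $w\sim P^r$, and
\[
\Pr\bigl[q_0u[a]\ne q_0w\bigr]=h_{q_0}(a).
\]
To construct it, couple the two states optimally, and then draw $u$ and $w$ from their conditional laws given these states.
\end{definition}

The marginals of $\Gamma_a$ are exact. Thus either member of a pair, taken alone, is independent of $(\omega,a)$. We use this repeatedly.

\begin{lemma}[Exchange]\label{lem:exchange}
Fix $e\in E$ and $0\le s\le b-r$, and put $a\coloneqq\pi(e)$. Given $(\omega,\pi)$, let $(u,w)\sim\Gamma_a$, $x\sim P^s$, and $z\sim P^{\ell-r-s}$ be independent. Then
\begin{enumerate}
\item $F(xwz)\approx_{3\eta}F(x\,u[a]\,z)$;
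\item $F_{q_0x}(wz)\approx_{5\eta}F_{q_0x\,u[a]}(z)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Given $\omega$, the letters of $(x,w,z)$ have law $P^\ell$. Also, $u$ is independent of $a$, so by~\eqref{eq:dom} the law of the letters of $(x,u[a],z)$ is pointwise at most $dP^\ell$. By Lemma~\ref{lem:order}, each of the defects
\[
\Delta(w,xz),\qquad\Delta(u[a],xz),\qquad\Delta(x,wz),\qquad\Delta(x\,u[a],z)
\]
has expectation at most $\eta$.

If $q_0w=q_0u[a]$, then $F_{q_0w}(xz)=F_{q_0u[a]}(xz)$. Since $F$ is symmetric,
\[
\|F(xwz)-F(x\,u[a]\,z)\|\le\Delta(w,xz)+\Delta(u[a],xz)+\mathbf 1\bigl[q_0w\ne q_0u[a]\bigr].
\]
The indicator has expectation at most $\eta$ by~\eqref{eq:hide}, because $\omega$ is independent of $\pi$. This proves part~(1). Part~(2) follows by adding the other two defects.
\end{proof}

\section{From simple streams to linear sketches}\label{sec:sketch}

\subsection{Simulating arbitrary turnstile streams}

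For a state $q$ and a multiset $N$, let $\Fin(q,N)$ be the output of $A$ after deleting $N$ in increasing order, starting from $q$.

\begin{theorem}[Simulation]\label{thm:sim}
Let $A,\pi,P$ be as in Section~\ref{sec:exchange}, let $L\ge1$ and $0<\epsilon<1$, and put
\[
r\coloneqq\lceil36d^2L^4S/\epsilon^2\rceil,\qquad t\coloneqq Lr^2.
\]
There is an algorithm $B$ on $E$ with $S+2\log(L+1)$ bits, whose seed includes $\pi$, with the following property. For every turnstile stream of length at most $L$ with final vector $y\in\{0,1\}^E$, there is a random \emph{comparison stream} on $U$ such that:
\begin{enumerate}
\item It inserts, in some order, the letters $\pi(e)$ for $e\in y$ and a multiset $N$ of $t-|y|$ independent samples from $P$, which are independent of $\pi$. It then deletes $N$ in increasing order.
\item The comparison stream and $\pi$ are jointly independent of the seed of $A$.
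\item Under a suitable coupling with the same $\pi$, the output of $B$ equals the output of $A$ on the comparison stream with probability at least $1-\epsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the notation of~\eqref{eq:param}, so that $6L^2\eta\le\epsilon$.

\medskip\noindent\emph{The algorithm.}
The seed of $B$ contains $\omega$ and $\pi$. For each $i\in[L]$, it also contains an independent random frame $u^+_i$ and an independent word $w^-_i\sim P^r$. For each $i\in[L]$ and $e\in E$, it contains a word $w^+_{i,e}$ drawn from $\Gamma_{\pi(e)}$ conditioned on $u=u_i^+$, and a frame $u^-_{i,e}$ drawn from $\Gamma_{\pi(e)}$ conditioned on $w=w_i^-$. All these conditional draws are independent.

The memory of $B$ holds a state of $A$, initially $q_0$, and the numbers of insertions and deletions seen so far. Each update has a \emph{fed} block, whose letters $B$ inserts into $A$, and a \emph{recorded} block:
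\[
\begin{array}{l|cc}
\text{update}&\text{fed}&\text{recorded}\\\hline
\text{the $i$-th insertion, of element $e$}&w^+_{i,e}&u^+_i\\
\text{the $i$-th deletion, of element $e$}&u^-_{i,e}&w^-_i
\end{array}
\]
Let $x$ be the concatenation of the fed blocks. Its length is at most $b$ and is determined by the two counters. At the query, $B$ takes from its seed an independent word $z\sim P^{\ell-|x|}$ and inserts a uniformly random rearrangement of it, reaching a state $Q$. Let $N$ be the multiset of all letters in the prefix, the recorded blocks, and $z$. Recorded blocks do not depend on which elements were updated, so $N$ is determined by the seed and the counters. The output is $\Fin(Q,N)$.

\medskip\noindent\emph{Setting up the analysis.}
Fix the input stream. Each update of an element $e$ has a pair $(u,w)$, consisting of its two blocks. Given $(\omega,\pi)$, this pair has law $\Gamma_{\pi(e)}$, and the pairs of the different updates and $z$ are independent.

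Since $y\in\{0,1\}^E$, we can match every deletion with a distinct insertion of the same element, possibly a later one. Let $g$ be the number of matches. The unmatched insertions are one for each element $e_1,\dots,e_m$ of $y$, and $2g+m\le L$. Put $a_i\coloneqq\pi(e_i)$, and let $(u_i,w_i)$ be the pair of the unmatched insertion of $e_i$.

Given all randomness except the final rearrangement, $Q$ has law $F_{q_0x}(z)$. We change this law in three steps.

\medskip\noindent\emph{Step 1: forgetting the order.}
Given $(\omega,\pi)$, the word $xz$ has law $P^\ell$, since it contains just one member of each pair. Lemma~\ref{lem:order} gives
\begin{equation}\label{eq:s1}
F_{q_0x}(z)\approx_\eta F(xz).
\end{equation}

\medskip\noindent\emph{Step 2: cancelling the matches.}
We take the matches one at a time and replace their fed blocks by their recorded blocks. Consider a match on the element $e$, and put $a\coloneqq\pi(e)$. Let $(u,w)$ be the pair of its insertion and $(u',w')$ the pair of its deletion. Up to order, the current word is $wu'v$, where $v$ consists of $z$ and one member of the pair of every other update.

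Given $(\omega,\pi)$, the word $u'v$ has law $P^{\ell-r}$ and is independent of $(u,w)$. Likewise, $uv$ has law $P^{\ell-r}$ and is independent of $(u',w')$. Two applications of Lemma~\ref{lem:exchange}(1) with $s=0$ give
\[
F(w\,u'v)\approx_{3\eta}F(u[a]\,u'v)=F(u'[a]\,uv)\approx_{3\eta}F(w'uv).
\]
The length of the word is still $\ell$. Let $Z$ consist of $z$ and the recorded blocks of all matched updates. After all $g$ replacements,
\begin{equation}\label{eq:s2}
F(xz)\approx_{6g\eta}F(w_1\cdots w_mZ).
\end{equation}

\medskip\noindent\emph{Step 3: revealing the remaining letters.}
For $0\le i\le m$, put
\[
q_i\coloneqq q_0\,u_1[a_1]\cdots u_i[a_i],\qquad Z_i\coloneqq w_{i+1}\cdots w_mZ,\qquad\Phi_i\coloneqq F_{q_i}(Z_i).
\]
Thus $\Phi_0$ is the right side of~\eqref{eq:s2}. For $i\ge1$,
\begin{equation}\label{eq:hyb}
\|\Phi_{i-1}-\Phi_i\|=\bigl\|F_{q_{i-1}}(w_iZ_i)-F_{q_{i-1}u_i[a_i]}(Z_i)\bigr\|.
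\end{equation}
Let $x'\sim P^{(i-1)r}$ be a new independent word. Given $(\omega,\pi)$, apply Fact~\ref{fact:hybrid} with the first chain reading the blocks of $x'$ and the second reading $u_1[a_1],\dots,u_{i-1}[a_{i-1}]$. The first chain is independent of $\pi$, so~\eqref{eq:hide} bounds the expectation of each summand by $\eta$. Therefore
\[
\Law(q_{i-1}\mid\omega,\pi)\approx_{(i-1)\eta}\Law(q_0x'\mid\omega,\pi).
\]
Given $(\omega,\pi)$, both $q_{i-1}$ and $q_0x'$ are independent of $(u_i,w_i,Z_i)$. The quantity~\eqref{eq:hyb} lies in $[0,1]$, so replacing $q_{i-1}$ by $q_0x'$ changes its expectation by at most $(i-1)\eta$. After this replacement, Lemma~\ref{lem:exchange}(2) bounds the expectation by $5\eta$. Hence
\begin{equation}\label{eq:s3}
\Phi_{i-1}\approx_{(i+4)\eta}\Phi_i.
\end{equation}

\medskip\noindent\emph{The comparison stream.}
Since $\sum_{i\le m}(i+4)\le5m^2$ and $2g+m\le L$, the bounds \eqref{eq:s1}, \eqref{eq:s2}, and~\eqref{eq:s3} give
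\begin{equation}\label{eq:total}
\E\|F_{q_0x}(z)-\Phi_m\|\le(1+6g+5m^2)\eta\le6L^2\eta\le\epsilon.
\end{equation}
Let the comparison stream insert the prefix, then $u_1[a_1],\dots,u_m[a_m]$, then a uniformly random rearrangement of $Z$, and finally delete $N$. Its inserted letters other than $a_1,\dots,a_m$ are exactly those of the prefix, the recorded blocks, and $z$. So they form $N$. Given $j$, $\pi$, and the seed of $A$, these letters are independent samples from $P$, and the marked positions are independent and uniform. This proves (1) and~(2).

Given all randomness except the rearrangements, the state of $A$ just before the deletions has law $\Phi_m$. By~\eqref{eq:total}, we can couple it with $Q$ so that the two agree with probability at least $1-\epsilon$. Both outputs are then obtained by applying $\Fin(\cdot,N)$, which proves~(3).
\end{proof}

\subsection{Reduction for sets}

\begin{definition}[Spread embeddings]
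Let $\cR_0$ be a problem on $\{0,1\}^E$ and $\cR$ a problem on $\{0,1\}^U$. A \emph{$p$-spread embedding} of $\cR_0$ in $\cR$ is a random injection $\pi:E\to U$, with a map $\psi_\pi$ on outputs, such that:
\begin{enumerate}
\item $\Pr[\pi(e)=a]\le p$ for all $e\in E$ and $a\in U$;
\item if $o$ is valid for $\pi(y)$ under $\cR$, then $\psi_\pi(o)$ is valid for $y$ under $\cR_0$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:sets}
There is an absolute constant $C$ such that the following holds. Let $0<\delta\le1/5$ and $d\coloneqq|E|$. Suppose that $\cR_0$ has a $p$-spread embedding in $\cR$ with $p\le(\delta/d)^C$. Suppose also that an $S$-bit algorithm solves $\cR$ with probability at least $1-\delta$ on every batch stream of length at most $(d/\delta)^C$. Then a linear sketch of $O(S+\log(d/\delta))$ bits solves $\cR_0$ with probability at least $1-4\delta$ on every input.
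\end{theorem}
\begin{proof}
If $S\ge d$, store the input modulo two. Otherwise, let $R$ be the least integer allowed by Fact~\ref{fact:jly} for $d$ and $\delta$. Apply Theorem~\ref{thm:sim} with $L=R^4$ and $\epsilon=\delta/6$. Both $L$ and $t$ are at most $(d/\delta)^{O(1)}$.

The comparison stream has length at most $2t$. It is a batch stream with result $\pi(y)$ unless two of its $t$ inserted letters coincide. The map $\pi$ is injective, and $P$ gives each letter mass at most $p$. So a coincidence has probability at most $t^2p$, which is at most $\delta/6$ when $C$ is large.

The comparison stream is independent of the seed of $A$, so the guarantee of $A$ applies to it whenever it is a batch stream. Hence $B$, followed by $\psi_\pi$, errs with probability at most $\delta+\delta/6+\delta/6=4\delta/3$ on every turnstile stream of length at most $R^4$ that ends in $\{0,1\}^E$. Fact~\ref{fact:jly}, with error $4\delta/3$, gives the sketch.
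\end{proof}

Random relabeling is a spread embedding for directed graphs, hypergraphs, and constraint systems. Random translation into a polynomially larger grid is one for point sets.

\begin{remark}[Polynomial spread is necessary]\label{rem:necessary}
For any problem on $\{0,1\}^E$, consider the problem on $[K]\times E$ whose input is promised to lie in one unknown copy of $E$. Choosing a random copy is a $(1/K)$-spread embedding. For the problem of~\cite[Theorem~8]{KP20}, we can run their algorithm and an element counter on each copy, using $O(K\log d)$ bits in total. With $K=\lceil d^{1/6}\rceil$, this is far below the sketching bound $\widetilde\Omega(d^{1/3})$. So Theorem~\ref{thm:sets} fails for $p=d^{-1/6}$.
\end{remark}

\subsection{Reduction for graphs}

A problem on graphs with vertex set $[n]$ is \emph{invariant} if permutations $\sigma$ of $[n]$ act on its outputs, and $o$ is valid for $G$ exactly when $\sigma o$ is valid for $\sigma G$. It is \emph{label-free} if $\sigma o=o$ always, as for a property or an approximate parameter.

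\begin{theorem}\label{thm:graph}
There is an absolute constant $C$ such that the following holds. Let $0<\delta\le1/5$, $n_0\ge2$, and $n\ge(n_0/\delta)^C$. Suppose that an $S$-bit algorithm solves an invariant problem on $[n]$ with probability at least $1-\delta$ on every batch stream whose result has at most $n_0$ non-isolated vertices and whose noise is a matching on the remaining vertices. Then:
\begin{enumerate}
\item A linear sketch of $O(S+\log(n_0/\delta))$ bits solves the problem with probability at least $1-4\delta$ on every graph whose edges lie inside $[n_0]$.
\item If the problem is label-free, a linear sketch of the same size solves it with probability at least $1-5\delta$ on every graph with at most $\sqrt{\delta n_0}$ non-isolated vertices.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $E=\binom{[n_0]}2$ and $U=\binom{[n]}2$. Let $\pi$ be induced by a uniformly random permutation $\sigma$ of $[n]$, which we include in the seed, and translate outputs by $\sigma^{-1}$. Then $P$ is uniform on $U$. A sample from $P$ meets a given edge with probability at most $4/n$. So, except with probability $2t^2/n$, the noise of the comparison stream is a matching that avoids the non-isolated vertices of $\pi(y)$. With the parameters in the proof of Theorem~\ref{thm:sets}, this probability is at most $\delta/6$ when $C$ is large. The rest of that proof gives~(1).

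For~(2), choose a uniformly random function $f:[n]\to[n_0]$. Map the coordinate $\{v,v'\}$ to $\{f(v),f(v')\}$, or to zero if $f(v)=f(v')$. This defines a homomorphism $\Z^U\to\Z^E$. With probability at least $1-\delta$, the function $f$ is injective on the non-isolated vertices of the input. The image is then an isomorphic graph on $[n]$ with all edges inside $[n_0]$. Compose this homomorphism with the sketch from~(1).
\end{proof}

Theorem~\ref{thm:intro-graph} follows by amplifying to $\delta=1/15$ and taking $n_0=\lfloor\delta n^{1/C}\rfloor$.

\begin{remark}[Insertion-only algorithms]
The proof of Theorem~\ref{thm:sim} treats $\Fin$ as an arbitrary function of the seed, the state, and $N$. Suppose that adding isolated edges does not change the valid outputs of a problem. We may then let $\Fin(q,N)$ be the output attached to $q$, and perform no deletions. For such problems, Theorem~\ref{thm:graph} turns even an \emph{insertion-only} algorithm into a linear sketch.
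\end{remark}

\section{From simple streams to simultaneous protocols}\label{sec:smp}

In a public-coin SMP protocol, each of $k$ players sends one message to a referee, who has no input and produces the output. Let $U_1,\dots,U_k$ be disjoint subsets of $U$. Let $Y=(Y_1,\dots,Y_k)$ be a random tuple of sets $Y_i\subseteq U_i$, with arbitrary correlations.

\begin{definition}[Decoy stream]
For each $i$, let $N_i$ be the union of $r-1$ samples from $\Law(Y_i)$, called \emph{decoys}. All decoys are independent of each other and of $Y$. The \emph{$r$-fold decoy stream} inserts $Y_i\cup N_i$ in increasing order for $i=1,\dots,k$, and then deletes $N\coloneqq\bigcup_iN_i$ in increasing order.
\end{definition}

This is a batch stream with result $\bigcup_iY_i\setminus N$. If $\Pr[a\in Y_i]\le p$ for all $a$ and $i$, then for every element $a$,
\begin{equation}\label{eq:drop}
\Pr[a\in N\mid Y]\le rp.
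\end{equation}

\begin{theorem}\label{thm:smp}
Let $A$ be an $S$-bit algorithm, let $0<\epsilon<1$, and put $r\coloneqq\lceil k^2S/\epsilon^2\rceil$. There is an SMP protocol in which player $i$ holds $Y_i$ and sends at most $S+2\log(k/\epsilon)+1$ bits, with the following guarantee. The joint law of $Y$ and the referee's output is within distance $3\epsilon$ of the joint law of $Y$ and the output of $A$ on the $r$-fold decoy stream.
\end{theorem}
\begin{proof}
The seed of $A$ is public, and we fix it. Let $K_i^y(q)$ be the law of the state reached from $q$ by inserting $y\cup N_i$, and put $K_i\coloneqq\E K_i^{Y_i}$. The set $Y_i\cup N_i$ is a symmetric function of $r$ independent, identically distributed sets. So Fact~\ref{fact:encoding} gives, for every state $q$,
\begin{equation}\label{eq:decoy}
\E\|K_i^{Y_i}(q)-K_i(q)\|\le\sqrt{S/r}\le\epsilon/k.
\end{equation}

\medskip\noindent\emph{The protocol.}
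Publicly sample a path $q_0,\dots,q_k$ from the initial state of $A$, using the kernels $K_1,\dots,K_k$. For each $i$, also publish $J\coloneqq\lceil2^S(k/\epsilon)^2\rceil$ independent candidates with the law of $N_i$. Player $i$ sends the index of the first candidate $N_i'$ such that inserting $Y_i\cup N_i'$ leads from $q_{i-1}$ to $q_i$. If there is none, the player sends any index. The referee outputs $\Fin(q_k,\bigcup_iN_i')$.

\medskip\noindent\emph{Correctness.}
Consider an ideal version in which the path is instead drawn with the kernels $K_i^{Y_i}$. The public path is independent of $Y$. By Fact~\ref{fact:hybrid} and~\eqref{eq:decoy}, the change moves the joint law of $Y$ and the path by at most $\epsilon$.

In the ideal version, $Y$ and the path have the same law as in a run of $A$ on the decoy stream. In that run, given $Y$ and the path, the sets $N_i$ are independent, and each is conditioned only on producing its transition. This is also the law of the first successful candidates in infinite lists. So we can couple the two outputs to agree unless some player finds no success among $J$ candidates.

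Let $\theta_i$ be the mass that $K_i^{Y_i}(q_{i-1})$ gives to $q_i$. There are at most $2^S$ states, so in the ideal version $\Pr[\theta_i\le2^{-S}\epsilon/k]\le\epsilon/k$. For larger $\theta_i$, all candidates fail with probability $(1-\theta_i)^J\le1/(J\theta_i)\le\epsilon/k$. Summing over the players adds at most $2\epsilon$.
\end{proof}

\section{Applications to lower bounds for simple dynamic streams}\label{sec:apps}

The bounds below hold for algorithms with success probability $2/3$ that are required to be correct only on batch streams.

\begin{theorem}[Subgraph counting]\label{thm:subgraph}
Fix a connected graph $H$ with at least two edges, maximum degree $D$, and fractional vertex cover number $\tau$. Consider deciding whether a graph of maximum degree at most $D$ has no copy of $H$ or at least $T$ copies. There are constants $c_H,C_H>0$ such that:
\begin{enumerate}
\item For $1\le T\le c_Hn$, this requires $\Omega_H(n/T^{1/\tau})$ bits on simple dynamic streams over $n$ vertices.
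\item Let $1\le T\le c_Hm$, $M\ge m$, and $n\ge C_HM^2$. Suppose that the final graph has at most $m$ edges, and that every intermediate graph is simple, has maximum degree at most $D$, and has at most $M$ edges. Then the problem requires $\Omega_H(\min\{m/T^{1/\tau},\,M/m\})$ bits.
\end{enumerate}
\end{theorem}

For triangles and $T=\Theta(m)$, part~(2) reads $\Omega(\min\{m^{1/3},M/m\})$. Up to logarithmic factors, the first term is attained by the sketch of~\cite{KKP18}. The second is attained by the sampling algorithm of~\cite[Theorem~10]{KP20}, which uses $O((M/T)\log n)$ bits under these promises. Thus the nonlinear algorithm is optimal until $M\approx m^{4/3}$, and the linear sketch is optimal from then on.

For the second application, fix a finite alphabet $\Sigma$ and a family $\mathcal F$ of predicates $\Sigma^\kappa\to\{0,1\}$. A constraint applies a predicate in $\mathcal F$ to $\kappa$ distinct variables out of $n$. The \emph{value} of a nonempty instance is the largest fraction of its constraints that one assignment satisfies. The problem $(\gamma,\beta)$-$\mathsf{Max\text{-}CSP}(\mathcal F)$ is to distinguish value at least $\gamma$ from value at most $\beta$.

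\begin{theorem}[Max-CSP dichotomy without repetitions]\label{thm:csp}
Let $\kappa\ge2$ and $0\le\beta<\gamma\le1$. One of the following holds.
\begin{enumerate}
\item $(\gamma,\beta)$-$\mathsf{Max\text{-}CSP}(\mathcal F)$ has a linear sketch of $O(\log^3n)$ bits.
\item For every fixed $0<\epsilon<(\gamma-\beta)/2$, solving $(\gamma-\epsilon,\beta+\epsilon)$-$\mathsf{Max\text{-}CSP}(\mathcal F)$ on batch streams requires $\Omega(\sqrt n)$ bits.
\end{enumerate}
\end{theorem}

\appendix
\section{Proofs for Section~\ref{sec:apps}}\label{app:apps}

In both proofs we first reduce the error of the algorithm to $0.01$, at a constant factor in space. We apply Theorem~\ref{thm:smp} with error parameter $0.01$ and a constant number of players, so $r$ and the message length are $O(S)$. By Yao's minimax principle, it suffices to give a protocol with error at most $0.1$ for an arbitrary distribution on inputs that satisfy the promise.

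\subsection{Subgraph counting}

We use the lower bound of Kallaugher, Kapralov, and Price in its communication form. Their Corollary~24 is derived from simultaneous games whose reductions produce inputs of the following kind.

\begin{fact}[{\cite[Sections~5--7]{KKP18}}]\label{fact:kkp}
Let $H$ be as in Theorem~\ref{thm:subgraph}. Let $(V_v)_{v\in V(H)}$ be disjoint sets of size $\nu$, and let $1\le T\le c'_H\nu$ for a small constant $c'_H>0$. For each edge $vv'$ of $H$, one player holds a matching between $V_v$ and $V_{v'}$. A public-coin SMP protocol that decides with probability $0.9$ whether the union has no copy of $H$ or at least $T$ copies needs messages of $\Omega_H(\nu/T^{1/\tau})$ bits.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:subgraph}]
Put $k\coloneqq|E(H)|$, and consider the game of Fact~\ref{fact:kkp} with threshold $2T$. The players own disjoint sets of pairs, and the union of their matchings has maximum degree at most $D$.

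For~(1), take $\nu\coloneqq\lfloor n/|V(H)|\rfloor$. The players apply a public random permutation to each $V_v$. Every pair then appears with probability at most $1/\nu$. If $kr/\nu>0.005$, then $S=\Omega_H(n)$ and we are done. Otherwise, by~\eqref{eq:drop}, each copy of $H$ loses an edge in the decoy stream with probability at most $0.005$. By Markov's inequality, at least half of the copies survive with probability at least $0.99$. No new copies are created. So the protocol of Theorem~\ref{thm:smp} errs with probability at most $0.01+0.01+0.03$, and Fact~\ref{fact:kkp} gives the bound.

For~(2), take $\nu\coloneqq\lfloor m/k\rfloor$. The players publicly inject each $V_v$ at random into its own set of $\lfloor n/|V(H)|\rfloor$ vertices. If $rm>M$, then $S=\Omega_H(M/m)$. Otherwise, the decoy stream inserts at most $M$ edges. Each decoy contains any given vertex with probability $O_H(m/n)$. Hence the probability that a decoy shares a vertex with another decoy or with the input is $O_H(r^2m^2/n)$, which is at most $0.01$ for large $C_H$. Outside this event, the stream satisfies all the promises and its result is the input. The protocol again errs with probability at most $0.05$, so $S=\Omega_H(m/T^{1/\tau})$.
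\end{proof}

\subsection{Constraint satisfaction}

The dichotomy of Chou, Golovnev, Sudan, and Velusamy is also proved through a simultaneous game.

\begin{fact}[{\cite[Theorem~1.1 and Section~5.3]{CGSV24}}]\label{fact:cgsv}
Either $(\gamma,\beta)$-$\mathsf{Max\text{-}CSP}(\mathcal F)$ has a linear sketch of $O(\log^3n)$ bits, or for every $0<\epsilon'<(\gamma-\beta)/2$ there is a constant $k$ such that the following holds. Each of $k$ players holds a set of constraints on pairwise disjoint tuples of $\nu$ variables. A public-coin SMP protocol that solves $(\gamma-\epsilon',\beta+\epsilon')$-$\mathsf{Max\text{-}CSP}(\mathcal F)$ on the multiset union with probability $0.9$ needs messages of $\Omega(\sqrt\nu)$ bits.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:csp}]
Assume the second case of Fact~\ref{fact:cgsv}, with $\epsilon'=\epsilon/3$. Two players may hold the same constraint, so we first move the players to disjoint parts of a slightly larger universe.

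\medskip\noindent\emph{Separating the players.}
Fix a small $\theta>0$. For a large constant $W$, there is a coloring $\chi:[W]^\kappa\to[k]$ such that, for every color $i$ and every product set $X=X_1\times\dots\times X_\kappa$,
\[
\bigl|\,|\chi^{-1}(i)\cap X|-|X|/k\,\bigr|\le\theta W^\kappa/k.
\]
Indeed, by Hoeffding's inequality a random coloring fails with probability at most $2k2^{\kappa W}\exp(-2\theta^2W^\kappa/k^2)$, which tends to zero because $\kappa\ge2$.

Put $\nu\coloneqq\lfloor n/W\rfloor$, and replace each variable $v$ by copies $(v,1),\dots,(v,W)$. Player $i$ replaces a constraint on $(v_1,\dots,v_\kappa)$ by the constraints with the same predicate on $((v_1,j_1),\dots,(v_\kappa,j_\kappa))$, for all tuples with $\chi(j_1,\dots,j_\kappa)=i$. The players now own disjoint parts of the universe.

An assignment to the copies defines a random assignment to the original variables, in which each variable independently takes the value of a uniform copy. Suppose that this random assignment satisfies a given original constraint with probability $\rho$. Then the number of its satisfied replacements is $(W^\kappa/k)(\rho\pm|\Sigma|^\kappa\theta)$, out of $(W^\kappa/k)(1\pm\theta)$. No random assignment beats the original value in expectation, and copying an optimal assignment attains it. For small $\theta$, the value therefore changes by at most $\epsilon/3$.

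\medskip\noindent\emph{The protocol.}
The players publicly permute the $\nu$ original variables at random, perform the replacement, and run the protocol of Theorem~\ref{thm:smp}. Each player starts with at most $\nu$ constraints, and $\kappa\ge2$. Hence each constraint appears with probability at most $p\coloneqq1/(\nu-1)$.

We may assume $S\le\sqrt n$, so that $rp=o(1)$. By~\eqref{eq:drop} and Markov's inequality, with probability $1-o(1)$ the decoy stream drops at most an $\epsilon/3$ fraction of the constraints. This changes the value by at most $\epsilon/3$. The result then has value at least $\gamma-\epsilon$ or at most $\beta+\epsilon$, according to the answer for the original instance. The protocol errs with probability at most $0.04+o(1)$, and Fact~\ref{fact:cgsv} gives $S=\Omega(\sqrt n)$.
\end{proof}

\end{document}
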